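\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Number of Trees in a Random Forest\\ That Represents a Symmetric Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many small decision trees are needed for their
majority vote to represent a symmetric Boolean function of $n$ variables.
We assume that the function changes its value a constant number $k$ of times
as the number of 1's grows, always at distance $\Omega(n)$ from $0$ and $n$.
For trees of bounded size, we determine the number of trees up to a constant
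factor for every placement of the changes, and show that real voting weights
do not help. For trees of polynomial size, we determine it up to a factor
$n^{o(1)}$ under a mild separation condition.
For example, if the changes are $\Omega(n)$ apart, the two answers are
$n^{\min\{k,3\}}$ and $n^{\min\{k,2\}}$.
The first result also gives the order of the number of monomials needed to
sign-represent such a function in bounded degree.
\end{abstract}

\section{Introduction}

A random forest \cite{breiman01} classifies an input by a majority vote over
a bag of decision trees. Its expressive power depends on how many trees there
are and on how large they may be. A bag can always be merged into one tree
\cite{vidal20}, but that tree may have to be exponentially larger
\cite{komusiewicz23}.

Kumano and Akutsu \cite{kumano22} gave a lower bound on the size of a bag of
few trees that represents the majority function.
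Akutsu, Melkman and Takasu \cite{akutsu23} showed that $n-2c$ trees of size
$O(n^{c+1})$ suffice for constant $c$. On the way, they constructed bags of
$n$ trees for the threshold functions, which test whether the number $|x|$
of 1's in the input reaches a given value.
All these functions have a single threshold, and $O(n)$ trees with at most
one query each are enough for any of them.
We ask what happens when there are several thresholds.
How many small trees are needed to test whether $n/3\le |x|\le 2n/3$?
Does every further threshold cost another factor of $n$?
Can larger trees save a substantial part of this cost?

The closest earlier work concerns sign representation by polynomials.
A symmetric function that changes its value $k$ times needs degree exactly
$k$ \cite{aspnes94,minsky69}, and the obvious polynomial gives a bag of
$O(n^k)$ trees. If a mixture of trees represents a function with margin
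$\gamma$, then $O(n/\gamma^2)$ trees suffice by sampling or boosting
\cite{bruck92,freund95,goldmann92}. Lower bounds that use only the margin
cannot exceed $O(1/\gamma)$, which is $O(n)$ for the interval above.
Alon et al.\ \cite{alon20} obtained nearly quadratic lower bounds in
$1/\gamma$ in a different setting, where the voters are halfspaces.
Ada, Fawzi and Kulkarni \cite{ada17} and Chattopadhyay and Mande
\cite{chattopadhyay17} studied the number of parities, of any degree, needed
to sign-represent a symmetric function. They estimate its logarithm up to
polylogarithmic factors, which gives no nontrivial lower bound for constant
$k$. We are not aware of any previous superlinear lower bound on the number
of trees when the thresholds are $\Omega(n)$ apart.

We answer these questions when $k$ is a constant and the thresholds are at
distance $\Omega(n)$ from $0$ and $n$.
For trees of bounded size, we show that the following method is optimal up to
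a constant factor, even among weighted votes: treat a suitable subset of the
thresholds by sampling, and the others by exact multiplication
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
In particular, three distant thresholds need $\Theta(n^3)$ trees, so the
bound $O(n/\gamma^2)$ is attained, and further distant thresholds cost only
a constant factor.
For trees of polynomial size, we give a different construction and prove it
optimal up to a factor $n^{o(1)}$, provided that the thresholds form narrow
and well separated clusters (Theorems~\ref{thm:polyupper}
and~\ref{thm:polylower}).
It follows, for instance, that the conjunction of two bags of $O(n)$
one-query trees may need $n^{2-o(1)}$ trees of polynomial size.
Table~\ref{tab:examples} lists some cases.

\begin{table}[ht]
\centering
\caption{The least number of trees. The middle column is exact up to a
constant factor, and the last column up to a factor $n^{o(1)}$
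(polylogarithmic in the first five rows).}
\label{tab:examples}
\begin{tabular}{|l||c|c|}
\hline
function & bounded size & polynomial size\\
\hline\hline
$|x|\ge n/2$ & $n$ & $n$\\
$|x|\in[n/3,2n/3]$ & $n^2$ & $n^2$\\
$|x|\in[n/5,2n/5]\cup[3n/5,4n/5]$ & $n^3$ & $n^2$\\
$|x|\in\{n/3,2n/3\}$ & $n^4$ & $n^3$\\
$|x|\in\{n/4,n/2,3n/4\}$ & $n^5$ & $n^3$\\
five thresholds near $n/2$, spaced by $n^{4/5}$ & $n^{23/5}$ & $n^{23/5}$\\
\hline
\end{tabular}
\end{table}

Our proofs use several known ideas. These are symmetrization \cite{minsky69},
the use of Markov's inequality to bound sensitivity \cite{filmus16,nisan94},
mixed-norm inequalities in the style of Littlewood \cite{littlewood30},
random restrictions, and the degree reduction of Nisan and Smolensky
(see \cite{buhrman02}, and \cite{dafni21} for domains other than the cube).
The main new step compares the fluctuations of a sparse polynomial on several
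layers of the cube, chosen according to the thresholds.

\section{Preliminaries}

We identify $x\in\{0,1\}^n$ with the set of its 1's, a subset of
$[n]=\{1,\ldots,n\}$. Its \emph{weight} is $|x|$, and the inputs of weight
$\ell$ form \emph{slice} $\ell$. A real function $P$ \emph{sign-represents}
$f:\{0,1\}^n\to\{0,1\}$ if $P>0$ where $f=1$ and $P<0$ where $f=0$.

\begin{definition}
A \emph{decision tree} queries one variable at each internal node and has a
label $+1$ or $-1$ at each leaf. Its \emph{size} is its number of nodes.
A \emph{bag} is a list of trees $\tau_1,\ldots,\tau_T$, and its \emph{score}
is $\sum_i\tau_i(x)$. In a \emph{weighted bag}, the labels are arbitrary real
numbers. A bag \emph{represents} $f$ if its score sign-represents $f$.
\end{definition}

We assume that no path queries a variable twice.
Requiring $T$ to be odd, as in \cite{akutsu23}, makes no difference:
if $T$ is even and the score is never zero, a constant tree can be added
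without changing any sign.
A tree of depth at most $d$ has fewer than $2^{d+1}$ nodes. It computes a
multilinear polynomial of degree at most $d$ with at most $4^d$ monomials.
All polynomials on the cube are taken to be multilinear.

\begin{definition}
Let $f$ be symmetric, that is, let $f(x)$ depend only on $|x|$.
A \emph{jump} of $f$ is a number $a\in\mathbb{Z}+\frac12$ such that $f$ has
different values on slices $a-\frac12$ and $a+\frac12$.
We call $f$ \emph{$\delta$-interior} if all its jumps lie in
$[\delta n,(1-\delta)n]$.
\end{definition}

Throughout the paper, $f$ is a $\delta$-interior symmetric function with jump
set $A$, and $k=|A|\ge1$. The numbers $k$ and $\delta>0$ are constants,
implied constants may depend on them, and $n$ is sufficiently large.

\begin{definition}
For a nonempty set $I\subseteq A$, let
\[
\omega_I(z)=\prod_{a\in I}\frac{|z-a|}{n},\qquad
\gamma(I)=n^{-|I|}\min_{a\in I}\prod_{b\in I\setminus\{a\}}|a-b|.
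\]
We define
\[
\Phi(A)=\min\left\{\,n^{|A|},\ \min_{\emptyset\ne I\subseteq A}
\frac{n^{|A|-|I|+1}}{\gamma(I)^2}\,\right\}.
\]
\end{definition}

Note that $\gamma(I)\le1/n$. If $a\in I$ is nearest to an integer $\ell$,
then $|\ell-a|\ge\frac12$ and $|\ell-b|\ge|a-b|/2$ for all $b\in I$. Hence
\begin{equation}\label{eq:omegalow}
\omega_I(\ell)\ge2^{-k}\gamma(I)\qquad(\ell\in\mathbb{Z}).
\end{equation}
Since distinct jumps are at least 1 apart, we also have
\begin{equation}\label{eq:omegaup}
\omega_A(\ell)\le (k+1)^k n^{-k}\prod_{b\in A\setminus\{a\}}|a-b|
\qquad(a\in A,\ |\ell-a|\le k).
\end{equation}

\begin{remark}\label{rem:restrict}
Fixing at most $\delta n/2$ variables turns $f$ into a $(\delta/2)$-interior
function of at least $n/2$ variables, whose jump set is a translate of $A$.
Thus $\gamma$ and $\Phi$ change only by constant factors.
Fixing variables never increases the number of monomials of a polynomial.
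\end{remark}

Markov's inequality states that a polynomial $g$ of degree at most $d$
satisfies $\max_J|g'|\le(2d^2/L)\max_J|g|$ on an interval $J$ of length $L$.
The next two lemmas are standard consequences of it.

\begin{lemma}\label{lem:markov}
Let $g$, $d$, $J$ and $L$ be as above.
\begin{enumerate}
\item[(a)] If every point of $J$ is within $L/(4d^2)$ of a finite set
$Z\subseteq J$, then $\max_J|g|\le2\max_Z|g|$.
\item[(b)] Let $g\ne0$ have distinct roots $z_1,\ldots,z_j\in J$, and let $q$
be zero or a polynomial of degree less than $j$. Then, for $z\in J$,
\[
|g(z)|\le\max_J|g-q|\cdot\prod_{i=1}^j\frac{2d^2|z-z_i|}{L}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Markov's inequality gives
$\max_J|g|\le\max_Z|g|+\frac12\max_J|g|$.
For (b), the error formula for interpolation at $z_1,\ldots,z_j$ gives
$|g(z)|\le\max_J|g^{(j)}|\prod_i|z-z_i|$.
Since $g^{(j)}=(g-q)^{(j)}$, it remains to apply Markov's inequality $j$ times.
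\end{proof}

\begin{lemma}\label{lem:sens}
Let $\phi:\{\pm1\}^m\to[-B,B]$ have degree at most $d$, let
$Y_1,\ldots,Y_b\subseteq[m]$ be disjoint, and let $y^Y$ denote $y$ with the
coordinates in $Y$ flipped. Then
$\sum_j|\phi(y^{Y_j})-\phi(y)|\le4d^2B$ for every $y$.
\end{lemma}
\begin{proof}
Take the sets $Y_j$ for which the difference is positive, and flip each of
them independently with probability $\xi$. The expected value of $\phi$ is a
polynomial in $\xi$ of degree at most $d$, bounded by $B$ on $[0,1]$.
Its derivative at $0$ is the sum of the positive differences, so this sum is
at most $2d^2B$. The negative differences are treated in the same way.
\end{proof}

Both of our lower bounds start from the fact that a sign representation is
small at \emph{every} point of a slice near a jump.

\begin{lemma}\label{lem:slice}
Let $P$ have degree at most $d$, sign-represent $f$, and satisfy $|P|\le M$.
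If $|x|=\ell\in[\delta n/2,(1-\delta/2)n]$, then
$|P(x)|=O(d^{2k}M\omega_A(\ell))$, where the implied constant does not depend
on $d$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\delta n/4\rfloor$ and $w=m/(8d^2)$.
If $w<1$, then $d^2=\Omega(n)$, and the claim follows from
$\omega_A(\ell)\ge(2n)^{-k}$. So assume $w\ge1$.

For integers $0\le u,v\le2m$, let $G(u,v)$ be the expected value of $P$ after
$u$ random 1's and $v$ random 0's of $x$ are flipped.
A monomial with $i$ variables in $x$ and $j$ variables outside $x$ has
expected value
$\binom{\ell-u}{i}\binom{v}{j}\big/\bigl(\binom{\ell}{i}\binom{n-\ell}{j}\bigr)$.
Hence $G$ is a polynomial of total degree at most $d$.
The sign of $G(u,v)$ is given by the value of $f$ on slice $\ell-u+v$.

Fix an integer $u\in[w,m]$, and let $g(v)=G(u,v)$.
By Lemma~\ref{lem:markov}(a), $|g|\le2M$ on $[0,2m]$.
For each jump $a$ with $|a-\ell|\le w-\frac12$, the polynomial $g$ has a root
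strictly between the integers $u+a-\ell\pm\frac12\in[0,2m]$.
This root is within $2|a-\ell|$ of $u$.
Every other jump satisfies $|a-\ell|\ge w/2$, that is,
$16d^2|a-\ell|/m\ge1$. So Lemma~\ref{lem:markov}(b) gives
\[
|G(u,u)|\le 2M\prod_{a\in A}\frac{16d^2|a-\ell|}{m}.
\]
Every point of $[0,m]$ is within $2w=m/(4d^2)$ of an integer in $[w,m]$.
By Lemma~\ref{lem:markov}(a) applied to $u\mapsto G(u,u)$, the value
$|P(x)|=|G(0,0)|$ is at most twice the displayed bound.
\end{proof}

Finally, we need differences that stay inside a slice.
A \emph{$t$-switch} $\sigma$ is a sequence of pairs
$(i_1,j_1),\ldots,(i_t,j_t)$ made of $2t$ distinct variables.
For $y\in\{\pm1\}^t$, let $\sigma(y)=\{i_p:y_p=1\}\cup\{j_p:y_p=-1\}$.
For a set function $F$ and a set $R$ that avoids the variables of $\sigma$,
let
\[
\partial_\sigma F(R)=\sum_{y\in\{\pm1\}^t}y_1\cdots y_t\,F(\sigma(y)\cup R).
\]
If $P(x)=\sum_{S\subseteq x}c(S)$ is a polynomial with coefficients $c(S)$,
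then
\begin{equation}\label{eq:switch}
\partial_\sigma P(R)=\sum_{R'\subseteq R}\partial_\sigma c(R'),
\end{equation}
because the contributions of a set $S$ that misses one of the pairs cancel.
In particular, $\partial_\sigma P=0$ if $t>\deg P$.

\section{Bag of bounded-size trees for a symmetric function}
\label{sec:upper}

For a jump $a$, take the $n$ trees $2x_i-1$, together with $n+1$ constant
trees whose sum is $n-2a$. This bag has score $2(|x|-a)$.

The product of two trees is computed by attaching the second tree, or its
negation, to each leaf of the first. The \emph{product} of two bags consists
of all products of a tree from one and a tree from the other. Its score is the
product of their scores. So for each $I\subseteq A$ we obtain a bag
$\mathcal{B}_I$ of $(2n+1)^{|I|}$ trees of depth at most $|I|$ whose average
vote is
\[
p_I(x)=\prod_{a\in I}\frac{2(|x|-a)}{2n+1}.
\]
Our construction replaces one factor of
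$\mathcal{B}_A=\mathcal{B}_I\cdot\mathcal{B}_{A\setminus I}$ by a random
sample.

\begin{theorem}\label{thm:upper}
The function $f$ is represented by a bag of $O(\Phi(A))$ trees of depth at
most $k$. Moreover, the average vote of this bag has absolute value
$\Omega(\omega_A(|x|))$ for every $x$.
\end{theorem}
\begin{proof}
One of $\pm p_A$ sign-represents $f$, and $|p_A(x)|=\Omega(\omega_A(|x|))$.
Hence $\mathcal{B}_A$ or its negation has the required properties with
$O(n^k)$ trees.

Now let $\emptyset\ne I\subseteq A$, and draw $N$ trees from $\mathcal{B}_I$
independently and uniformly. By Hoeffding's inequality, their average vote on
$x$ differs from $p_I(x)$ by more than $|p_I(x)|/2$ with probability at most
$2\exp(-Np_I(x)^2/8)$. By (\ref{eq:omegalow}), this is less than $2^{-n}$ for
some $N=O(n/\gamma(I)^2)$. So some sample is this accurate for all $x$.
Its product with $\mathcal{B}_{A\setminus I}$ has
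$O(n^{k-|I|+1}/\gamma(I)^2)$ trees, and its average vote lies between
$\frac12p_A(x)$ and $\frac32p_A(x)$.
We take the smallest of these bags and negate it if necessary.
\end{proof}

\section{A matching lower bound for bounded-size trees}
\label{sec:lower}

In this section $d$ is a constant, and implied constants may depend on it.

\subsection{Basic idea}

We first give a heuristic for three distant jumps.
Let $P$ be a sign representation with $N$ monomials and $\max|P|=1$.
By Lemma~\ref{lem:slice}, $|P|=O(1/n)$ on a whole slice next to a jump.
Suppose that $N$ is much smaller than $n^3$ and that the coefficients have
magnitude about $1/N$. The monomials then form a sparse hypergraph, and
discrepancy bounds in the spirit of \cite{erdos72} suggest that $P$ fluctuates
by about $\sqrt{Nn}/N$ on the slice. Comparing the two estimates gives
$N=\Omega(n^3)$.

There are two obstacles. First, a multiple of $|x|-\ell$ is invisible on slice
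$\ell$, and the construction in Section~\ref{sec:upper} exploits this.
We therefore take divided differences across several slices.
Second, the coefficients may be concentrated on a few variables.
We fix these variables, one degree at a time, until the polynomial is almost
symmetric. An almost symmetric polynomial with few monomials is close to one
of degree less than $k$, and this gives a contradiction.

\subsection{Details of the proof}

Let $F$ be a function on the $\ell$-subsets of $[n]$, and let $U\subseteq[n]$
have size $t\le\min\{\ell,n-\ell\}$. The \emph{contrast} of $F$ at $U$ is
\[
F^*(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\E[F(S)\mid S\cap U=V],
\]
where $S$ is a uniformly random $\ell$-set.
If $U\ne\emptyset$, adding a constant to $F$ does not change $F^*(U)$.
By symmetry,
\begin{equation}\label{eq:contrast}
F^*(U)=\E\,\partial_\sigma F(R),
\end{equation}
where $\sigma$ is a random $t$-switch with $\{i_1,\ldots,i_t\}=U$, and $R$ is
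a random $(\ell-t)$-set that avoids $\sigma$.
For a function $v$ on the $t$-sets, $t\ge1$, we use the norm
\[
\|v\|_{(t)}=\sum_{i=1}^n\Bigl(\sum_{U\ni i,\ |U|=t}v(U)^2\Bigr)^{1/2}.
\]
For a polynomial $P$, we write $P_\ell$ for its restriction to slice $\ell$.
We write $c_r$ for its coefficients of degree $r$, regarded as a function on
the $r$-sets, and $\bar c_r$ for their mean.

\begin{lemma}\label{lem:contrast}
Let $P$ have degree at most $d$, let $1\le t,r\le d$, and let
$\ell\in[\delta n/2,(1-\delta/2)n]$ be an integer.
\begin{enumerate}
\item[(a)] If $|U|=t$, then
$P_\ell^*(U)=\sum_{e=0}^{d-t}\binom{\ell-t}{e}c_{t+e}^*(U)$.
\item[(b)] If $|S|=r$, then
$|c_r(S)-\bar c_r|=O\bigl(\sum_{\emptyset\ne U\subseteq S}|c_r^*(U)|\bigr)$.
\item[(c)] $\|P_\ell^*\|_{(t)}=O(\max|P_\ell|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take expectations in (\ref{eq:switch}) and use (\ref{eq:contrast}).
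A random $e$-subset of $R$ is a uniformly random $e$-set that avoids $\sigma$.

(b) Let $F=c_r-\bar c_r$, let $X$ be a random $r$-set, and let
$\mu(V)=\E[F(X)\mid X\supseteq V]$.
Then $\mu(\emptyset)=0$ and $\mu(S)=F(S)$.
For $V\subseteq U$ with $|U|\le r$, inclusion and exclusion give
\[
\E[F(X)\mid X\cap U=V]=\sum_{V\subseteq V'\subseteq U}(-1)^{|V'\setminus V|}
\frac{\Pr[X\supseteq V']}{\Pr[X\cap U=V]}\,\mu(V').
\]
Since $\Pr[X\supseteq V']=\Theta(n^{-|V'|})$, the fraction is $1+O(1/n)$ for
$V'=V$ and $O(1/n)$ otherwise. Hence
\[
F^*(U)=\sum_{V\subseteq U}\bigl((-1)^{|U\setminus V|}+O(1/n)\bigr)\mu(V).
\]
So $|\mu(U)|\le2|c_r^*(U)|+4\sum_{V\subsetneq U}|\mu(V)|$ for
$U\neq\emptyset$, and the claim follows by induction on $|U|$.

(c) Let $B=\max|P_\ell|$ and $m=\lfloor\delta n/2\rfloor$.
Choose a random $m$-switch $\sigma$ and a random $(\ell-m)$-set $R$ that
avoids it. The function $\phi(y)=P(\sigma(y)\cup R)$ on $\{\pm1\}^m$ has
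degree at most $d$ and is bounded by $B$.
Write $\phi(y)=\sum_K\hat\phi(K)\prod_{p\in K}y_p$, and let
$\phi_p(y)=(\phi(y)-\phi(y^{\{p\}}))/2$.
Every function $\psi$ of degree at most $d$ on $\{\pm1\}^m$ satisfies
$(\E\psi^2)^{1/2}\le3^d\,\E|\psi|$ \cite[Theorem 9.22]{odonnell14}.
Together with Parseval's identity and Lemma~\ref{lem:sens}, this gives
\[
\sum_{p=1}^m\Bigl(\sum_{K\ni p}\hat\phi(K)^2\Bigr)^{1/2}
\le3^d\,\E_y\sum_{p=1}^m|\phi_p(y)|=O(B).
\]
For a $t$-set $U$, let $Z(U)=\hat\phi(K)$ if $U=\{i_p:p\in K\}$ for some $K$,
and let $Z(U)=0$ otherwise. Then $\|Z\|_{(t)}=O(B)$ for every $\sigma$ and $R$.

Condition on $U\subseteq\{i_1,\ldots,i_m\}$, and let $y$ be uniformly random.
The intersection of $\sigma(y)\cup R$ with $U$ is a uniformly random subset
$V$ of $U$, and $\prod_{p\in K}y_p=(-1)^{|U\setminus V|}$.
Given $V$, the set $\sigma(y)\cup R$ is uniform among the $\ell$-sets with
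this intersection. Therefore
\[
\E Z(U)=\binom mt\binom nt^{-1}2^{-t}P_\ell^*(U).
\]
The factor in front of $P_\ell^*(U)$ is $\Omega(1)$, and
$\|\E Z\|_{(t)}\le\E\|Z\|_{(t)}=O(B)$.
\end{proof}

The next lemma selects the slices, and it is where $\Phi(A)$ enters.
The selection maximizes a Vandermonde product, as in the definition of Fekete
points.

\begin{lemma}\label{lem:nodes}
For each $0\le e\le d$, there are distinct integers
$\ell_0,\ldots,\ell_e\in[\delta n/2,(1-\delta/2)n]$ such that
\[
\sum_{i=0}^e\frac{\omega_A(\ell_i)}{\prod_{j\ne i}|\ell_i-\ell_j|}
=O\Bigl(\sqrt{n^{1-e}/\Phi(A)}\Bigr).
\]
\end{lemma}
\begin{proof}
If $e\ge k$, take integers at mutual distance $\Omega(n)$.
The sum is $O(n^{-e})$, which suffices because $\Phi(A)\le n^k\le n^{e+1}$.

Let $e<k$. For $L\subseteq A$, let $\Pi(L)$ be the product of $|a-b|$ over all
two-element subsets $\{a,b\}$ of $L$. Choose $L$ of size $k-e-1$ with the
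largest $\Pi(L)$, and take the $e+1$ integers $a-\frac12$ with
$a\in A\setminus L$. By (\ref{eq:omegaup}), the term belonging to $a$ is
$O(n^{-k}\prod_{b\in L}|a-b|)$.
Let $I=L\cup\{a\}$. By the choice of $L$,
\[
\prod_{b\in L}|a-b|=\frac{\Pi(I)}{\Pi(L)}
=\min_{a'\in I}\frac{\Pi(I)}{\Pi(I\setminus\{a'\})}=n^{k-e}\gamma(I).
\]
So the term is $O(n^{-e}\gamma(I))$. Finally,
$\gamma(I)^2\le n^{e+1}/\Phi(A)$ by the definition of $\Phi$.
\end{proof}

We measure how far the part of $P$ of degree at least $r$ is from being
symmetric by
\[
W_r(P)=\sum_{r'=r}^d\ \min_{q\in\mathbb{R}}\sum_{|S|=r'}|c_{r'}(S)-q|,
\qquad W_{d+1}(P)=0.
\]

\begin{lemma}\label{lem:step}
Let $\eps>0$ be a constant and $1\le r\le d$. Suppose that $P$ sign-represents
$f$, has degree at most $d$ and at most $N$ monomials, and satisfies
$|P|\le1$. Then there is a set $H$ of at most $\eps n$ variables such that
every polynomial $P'$ obtained by fixing the variables in $H$ satisfies
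\[
W_r(P')=O\Bigl(\sqrt{N/\Phi(A)}+W_{r+1}(P)\Bigr).
\]
\end{lemma}
\begin{proof}
Write $\Phi=\Phi(A)$ and $\lambda=\sqrt{N/\Phi}+W_{r+1}(P)$.
For $1\le t\le r$, let $e=r-t$, take $\ell_0,\ldots,\ell_e$ from
Lemma~\ref{lem:nodes}, and define
\[
v_t(U)=e!\sum_{i=0}^e\frac{P_{\ell_i}^*(U)}{\prod_{j\ne i}(\ell_i-\ell_j)}
\qquad(|U|=t).
\]
By Lemmas~\ref{lem:slice}, \ref{lem:contrast}(c) and~\ref{lem:nodes}, we have
$\|v_t\|_{(t)}\le\beta_t$ for some positive
$\beta_t=O(\sqrt{n^{1-e}/\Phi})$.

We first compare $v_t$ with $c_r^*$.
The number $v_t(U)$ is $e!$ times a divided difference of order $e$ of the
polynomial in $\ell$ given by Lemma~\ref{lem:contrast}(a).
For any polynomial, this operation yields the $e$th derivative at some point
of $[0,n]$. For $\binom{\ell-t}{e'}$ it therefore yields $0$ if $e'<e$,
$1$ if $e'=e$, and $O(n^{e'-e})$ if $e'>e$. Hence
\[
|c_r^*(U)-v_t(U)|=O\Bigl(\sum_{r'>r}n^{r'-r}|c_{r'}^*(U)|\Bigr).
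\]
Applying (\ref{eq:contrast}) to $c_{r'}-q$ shows that
$\E_U|c_{r'}^*(U)|\le2^t\,\E_S|c_{r'}(S)-q|$ for every $q$, where $U$ and $S$
are uniformly random. Thus $\E_U|c_{r'}^*(U)|=O(n^{-r'}W_{r+1}(P))$ for
$r'>r$, and
\begin{equation}\label{eq:ell1}
\sum_{|S|=r}\ \sum_{U\subseteq S,\ |U|=t}|c_r^*(U)-v_t(U)|=O(W_{r+1}(P)).
\end{equation}

Next we choose $H$. Let $\rho_{t,i}=(\sum_{U\ni i}v_t(U)^2)^{1/2}$, so that
$\sum_i\rho_{t,i}\le\beta_t$. Let $H$ consist of all $i$ such that
$\rho_{t,i}>d\beta_t/(\eps n)$ for some $t$. Then $|H|\le\eps n$, and
\[
\sum_{U\cap H=\emptyset}v_t(U)^2\le\sum_{i\notin H}\rho_{t,i}^2
\le\frac{d\beta_t^2}{\eps n}=O(n^{-e}/\Phi).
\]
Let $\mathcal{L}$ be the family of $r$-sets that avoid $H$.
Each $t$-set lies in at most $n^e$ of them, so
\begin{equation}\label{eq:ell2}
\sum_{S\in\mathcal{L}}\ \sum_{U\subseteq S,\ |U|=t}v_t(U)^2=O(1/\Phi).
\end{equation}
By Lemma~\ref{lem:contrast}(b), (\ref{eq:ell1}), (\ref{eq:ell2}) and the
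Cauchy--Schwarz inequality,
\begin{equation}\label{eq:family}
\sum_{S\in\mathcal{S}}|c_r(S)-\bar c_r|=O(\lambda)
\qquad\text{whenever }\mathcal{S}\subseteq\mathcal{L}
\text{ and }|\mathcal{S}|\le2N.
\end{equation}

We claim that $\sum_{S\in\mathcal{L}}|c_r(S)-q_r|=O(\lambda)$ for some $q_r$.
If $|\mathcal{L}|\le2N$, take $q_r=\bar c_r$.
Otherwise take $q_r=0$, and match the sets $S\in\mathcal{L}$ having
$c_r(S)\ne0$ to distinct sets $S'\in\mathcal{L}$ having $c_r(S')=0$.
Then $|c_r(S)|\le|c_r(S)-\bar c_r|+|c_r(S')-\bar c_r|$, and
(\ref{eq:family}) applies.

For $r'>r$, let $q_{r'}$ attain the minimum in the definition of
$W_{r+1}(P)$, and write $P=\sum_{r'\ge r}q_{r'}\binom{|x|}{r'}+Q$.
When $H$ is fixed, the first summand stays symmetric.
Each monomial of $Q$ vanishes or becomes a monomial of no larger degree, and
the degree drops if the monomial meets $H$.
So the remaining coefficients of $Q$ of degree at least $r$ have total
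absolute value at most $W_{r+1}(P)+O(\lambda)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every constant $d$, a real polynomial of degree at most $d$ that
sign-represents $f$ has $\Omega(\Phi(A))$ monomials.
Consequently, a weighted bag of trees of depth at most $d$ that represents $f$
has $\Omega(\Phi(A))$ trees.
\end{theorem}
\begin{proof}
Suppose that $P$ is such a polynomial with $N\le\theta\Phi(A)$ monomials,
where $\theta>0$ is a sufficiently small constant.
The implied constants below do not depend on $\theta$.
Scale $P$ so that $\max|P|=1$, and let $x^0$ attain the maximum.

Apply Lemma~\ref{lem:step} successively for $r=d,d-1,\ldots,1$, with
$\eps=\delta/(2d)$, and each time fix the variables in $H$ \emph{to their
values in $x^0$}. By Remark~\ref{rem:restrict}, the lemma applies at every
step with $\delta/2$ in place of $\delta$.
We obtain a polynomial $P'$ in $n'\ge n/2$ variables with at most $N$
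monomials. It sign-represents a symmetric function with $k$ jumps, and it
satisfies $\max|P'|=1$ and $W_1(P')=O(\sqrt\theta)$. Thus
\[
P'=\sum_{r=0}^dq_r\binom{|x|}{r}+Q,
\]
where the coefficients of $Q$ have total absolute value $O(\sqrt\theta)$.

For $k\le r\le d$, we have $N\le\theta n^k\le\frac12\binom{n'}r$.
So at least half of the coefficients of $Q$ of degree $r$ equal $-q_r$, and
$|q_r|\binom{n'}r=O(\sqrt\theta)$.
With $q(z)=\sum_{r<k}q_r\binom zr$, it follows that
$|P'(x)-q(|x|)|=O(\sqrt\theta)$ for all $x$.

Let $g(\ell)$ be the mean of $P'$ on slice $\ell$.
This is a nonzero polynomial of degree at most $d$ with $k$ distinct roots in
$[0,n']$. We have $|g-q|=O(\sqrt\theta)$ at the integers of this interval,
and hence on the whole interval by Lemma~\ref{lem:markov}(a).
Since $\deg q<k$, Lemma~\ref{lem:markov}(b) gives $|g|=O(\sqrt\theta)$ there.
Therefore $|q|=O(\sqrt\theta)$ there as well, and $\max|P'|=O(\sqrt\theta)$.
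This contradicts $\max|P'|=1$.

The statement about bags follows because the score of $T$ trees of depth at
most $d$ has at most $4^dT$ monomials.
\end{proof}

The score in Theorem~\ref{thm:upper} has integer coefficients of total
absolute value $O(\Phi(A))$. So for every constant $d\ge k$, the least number
of monomials and the least total integer weight of a sign representation of
degree at most $d$ are both $\Theta(\Phi(A))$.

\section{Reducing the number of trees by allowing polynomial size}
\label{sec:poly}

\subsection{The construction}

A tree of polynomial size can read $O(\log n)$ sampled variables and estimate
$|x|$ to within a small fraction of $n$. It then has to deal only with the
nearby jumps. For every choice of samples some inputs mislead some trees, but
a surplus of $O(n)$ votes will absorb the damage.

\begin{definition}
We call $f$ \emph{$\delta$-clustered} if $A$ is the union of nonempty
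\emph{clusters} $A_1,\ldots,A_h$, each of diameter at most $n^{1-\delta}$,
at mutual distance at least $\delta n$. In this case, we define
\[
\Psi(A)=
\begin{cases}
\Phi(A)&\text{if }h=1,\\
\max\{\,n/\gamma(A),\ \Phi(A_1),\ldots,\Phi(A_h)\,\}&\text{if }h\ge2.
\end{cases}
\]
\end{definition}

If $h\ge2$, then $\gamma(A)\ge\delta n^{1-k}$. Hence $\Psi(A)=O(n^k)$ in all
cases. Note also that $\gamma(A)\le\gamma(A_j)$ for every $j$.

\begin{theorem}\label{thm:polyupper}
If $f$ is $\delta$-clustered, then it is represented by a bag of $O(\Psi(A))$
trees of depth $O(\log n)$, and hence of polynomial size.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, we may assume $h\ge2$.
Let $f_j$ be the symmetric function with jump set $A_j$ that agrees with $f$
next to these jumps. Then $f_j(x)=f(x)$ unless another cluster lies between
$|x|$ and $A_j$.

Let $T=2\lceil K\Psi(A)\rceil$ for a large constant $K$.
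Take the bag for $f_j$ from Theorem~\ref{thm:upper}, repeat it the largest
even number of times that gives at most $T$ trees, and fill up with pairs of
opposite constants. We obtain trees $\tau_{j,1},\ldots,\tau_{j,T}$ whose score
$P_j$ sign-represents $f_j$ and satisfies
\begin{equation}\label{eq:margin}
|P_j(x)|\ge\kappa T\omega_{A_j}(|x|),
\end{equation}
where the constant $\kappa>0$ does not depend on $K$.

Independently for each $i\le T$, draw
$D=\lceil32\delta^{-2}\ln(2T^2)\rceil=O(\log n)$ variables uniformly with
replacement. The tree $\tau_i$ reads them and lets $z$ be $n$ times the
fraction of 1's among them. It then selects the cluster $A_j$ nearest to $z$,
breaking ties by the smallest $j$, and continues as $\tau_{j,i}$.

Fix $x$, and call $\tau_i$ \emph{misled} if
$\bigl|z-|x|\bigr|>\delta n/8$. By Hoeffding's inequality, this happens with
probability at most $T^{-2}$. It suffices to show that the bag fails on $x$
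with probability less than $2^{-n}$. We distinguish two cases.
\begin{description}
\item[Case 1: $|x|$ is within $\delta n/4$ of a cluster $A_j$.]
Then $f_j(x)=f(x)$, and every tree that is not misled selects $A_j$.
By (\ref{eq:omegalow}) and (\ref{eq:margin}),
$|P_j(x)|\ge\kappa2^{-k}T\gamma(A)>2n$ if $K$ is large.
So the bag is correct unless at least $n$ trees are misled.
This has probability at most $\binom TnT^{-2n}<2^{-n}$.

\item[Case 2: $|x|$ is farther than $\delta n/4$ from all jumps.]
A tree that is not misled selects the next cluster to the left or to the right
of $|x|$. For such a cluster, $f_j(x)=f(x)$, and
$|P_j(x)|\ge\kappa(\delta/4)^kT$ by (\ref{eq:margin}).
The probability $\pi_j$ of selecting $A_j$ is the same for all trees, so the
expected score is $\sum_j\pi_jP_j(x)$.
The other clusters have total probability at most $T^{-2}$.
Hence the expected score has the correct sign and absolute value $\Omega(T)$.
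By Hoeffding's inequality, the bag fails with probability $\exp(-\Omega(T))$.
This is less than $2^{-n}$ because $T\ge n/\gamma(A)\ge n^2$.\qedhere
\end{description}
\end{proof}

\subsection{Lower bounds}

From now on the depth $d$ may grow with $n$, and implied constants do not
depend on it. In place of sparsity, we use the fact that the score is an
integer. We begin with two standard facts about restrictions of trees.

\begin{lemma}\label{lem:restrict}
Consider $T$ trees on $n$ variables.
\begin{enumerate}
\item[(a)] If all of them have size at most $s$, then at most $\delta n/2$
variables can be fixed so that all of them get depth $O(\log(2Ts))$.
\item[(b)] Suppose that all of them have depth at most $d$. For every input
$x$ and integer $D\ge1$, there is a family $\mathcal{F}$ of at most $T(2d)^D$
sets of $D$ variables with the following property.
If $Y\subseteq[n]$ contains no member of $\mathcal{F}$, then fixing the
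variables outside $Y$ as in $x$ gives every tree depth less than $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Independently for each variable, with probability $\delta/8$, fix it to a
random value. More than $\delta n/2$ variables are fixed with probability at
most $1/4$. A path with more than $d$ queries survives with probability at
most $(1-\delta/16)^d$. This is at most $1/(2Ts)$ for
$d=\lceil(16/\delta)\ln(2Ts)\rceil$, and there are at most $Ts$ paths.

(b) Suppose that a path of a restricted tree begins with the queries
$i_1,\ldots,i_D$ and the answers $b_1,\ldots,b_D$.
Then the original tree queries $i_p$ on the input obtained from $x$ by giving
the variables $i_1,\ldots,i_{p-1}$ the values $b_1,\ldots,b_{p-1}$.
Each tree has at most $(2d)^D$ sequences of distinct variables and answers
with this property, and they do not depend on $Y$.
Let $\mathcal{F}$ consist of the corresponding sets $\{i_1,\ldots,i_D\}$.
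\end{proof}

The following lemma adapts the degree reduction of Nisan and Smolensky to
integer-valued functions on a slice.

\begin{lemma}\label{lem:flat}
Let $P$ be integer-valued and of degree at most $d$. Suppose that $|P|\le B$
on slice $\ell$, where $B\ge1$ and $\min\{\ell,n-\ell\}\ge13d^4B$.
Then there is a set $H$ of at most $8d^4B$ variables such that $P$ is constant
on the $\ell$-sets that avoid $H$.
\end{lemma}
\begin{proof}
Say that $H$ \emph{clears order $t$} if $\partial_\sigma P(R)=0$ for every
$t$-switch $\sigma$ and every $(\ell-t)$-set $R$ that avoid $H$ and each
other. By (\ref{eq:switch}), the empty set clears order $d+1$.
A set that clears order 1 has the required property, since any two
$\ell$-sets avoiding it are connected by exchanges of single elements.
So it suffices to show, for $1\le t\le d$, that a set $H$ of size at most
$8d^4B$ that clears order $t+1$ can be made to clear order $t$ by adding at
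most $8d^3B$ variables.

All switches and sets below avoid $H$. For a $t$-switch $\sigma$, exchanging
one element of $R$ changes $\partial_\sigma P(R)$ by a difference of order
$t+1$, which is zero. Hence $\partial_\sigma P(R)$ does not depend on $R$.
Call $\sigma$ \emph{active} if this value is nonzero.

Suppose that there are $b=\lfloor4d^2B\rfloor+1$ pairwise disjoint active
switches, and join them into one $tb$-switch $\sigma$.
Since $|H|+tb\le13d^4B$, there is an $(\ell-tb)$-set $R$ that avoids $H$ and
$\sigma$. The function $\phi(y)=P(\sigma(y)\cup R)$ is integer-valued, has
degree at most $d$, and is bounded by $B$.
Fix any $y$. Among the $t$ coordinates of each active switch, there is a
subset whose flip changes $\phi(y)$, since otherwise the alternating sum would
vanish. Each change is at least 1, which contradicts Lemma~\ref{lem:sens}.

So a maximal family of disjoint active switches covers at most
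$2t\cdot4d^2B\le8d^3B$ variables. Every active switch meets these variables,
and adding them to $H$ clears order $t$.
\end{proof}

The next theorem does not assume that $f$ is clustered.

\begin{theorem}\label{thm:anysize}
If $f$ is represented by a bag of $T$ trees of size at most $s$, then
\[
T=\Omega\left(\frac{\min\{n^k,\ n/\gamma(A)\}}{\log^{2k+4}(ns)}\right).
\]
\end{theorem}
\begin{proof}
We may assume $T\le n^k$. By Lemma~\ref{lem:restrict}(a) and
Remark~\ref{rem:restrict}, after halving $\delta$, we may also assume that the
trees have depth at most $d=O(\log(ns))$. Suppose that
\[
T\le\theta\min\{n^k,n/\gamma(A)\}/d^{2k+4}
\]
for a sufficiently small constant $\theta>0$, and let $P$ be the score.

Let $a$ attain the minimum in the definition of $\gamma(A)$, and consider the
$k$ consecutive slices $a+\frac12,\ldots,a+k-\frac12$.
Let $B$ be the maximum of $|P|$ on them. Then $B\ge1$.
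By Lemma~\ref{lem:slice} and (\ref{eq:omegaup}),
\[
B=O(d^{2k}T\gamma(A))=O(\theta n/d^4).
\]
So Lemma~\ref{lem:flat} applies to each of these slices, and the $k$ resulting
sets contain at most $\delta n/2$ variables in total.
Fix these variables to 0, and let $n'$ be the number of remaining variables.
The jumps are unchanged and lie in $[\delta n,n'-\delta n/2]$.
The score is now constant on each of the $k$ slices. Hence there is a
polynomial $q$ of degree less than $k$ such that $Q(x)=P(x)-q(|x|)$ vanishes
on them.

We claim that $Q$ vanishes on every slice
$\ell\in[\delta n/4,n'-\delta n/4]$.
Suppose that $\ell$ is in this range and that $Q$ vanishes on slices
$\ell-k,\ldots,\ell-1$. Let $|x|=\ell$, and apply Lemma~\ref{lem:restrict}(b)
with $D=k$. Since $T(2d)^k\le2^k\theta n^k<\binom\ell k$, some $k$-set
$Y\subseteq x$ is not in $\mathcal{F}$.
On the subcube through $x$ with free variables $Y$, the function $Q$ has
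degree less than $k$. So its alternating sum over this subcube is zero.
All vertices other than $x$ lie in slices $\ell-k,\ldots,\ell-1$, and
therefore $Q(x)=0$. This extends the claim upward one slice at a time.
Choosing $Y$ among the 0's of $x$ extends it downward in the same way.

It follows that $q$ changes sign at all $k$ jumps, which contradicts
$\deg q<k$.
\end{proof}

Inside one cluster, large trees give almost no advantage, because a
restriction reduces them to bounded depth.

\begin{theorem}\label{thm:polylower}
For every $\eps>0$, there is $\eta=\eta(\eps,k,\delta)>0$ such that the
following holds. If $f$ is $\delta$-clustered and is represented by a bag of
$T$ trees of size at most $2^{n^\eta}$, then $T=\Omega(\Psi(A)\,n^{-\eps})$.
\end{theorem}
\begin{proof}
Let $\alpha=\min\{\delta/2,\eps/(2k+1)\}$ and $\eta=\alpha/2$.
Implied constants may now depend on $\eps$. We may assume $T\le n^k$.
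If $h\ge2$, then Theorem~\ref{thm:anysize} gives
$T=\Omega(n^{1-\eps}/\gamma(A))$, since $n/\gamma(A)=O(n^k)$ and
$(2k+4)\eta\le\eps$.
It remains to prove $T=\Omega(\Phi(A_j)n^{-\eps})$ for each cluster $A_j$.

First use Lemma~\ref{lem:restrict}(a) to reduce the depth to $d=O(n^\eta)$.
Take an input $x$ of the restricted function whose weight is next to one of
the translated jumps of $A_j$. It has $\Omega(n)$ 1's and $\Omega(n)$ 0's.
Let $m=\lfloor n^{1-\alpha}\rfloor$, and let $Y$ consist of $m$ random 1's and
$m$ random 0's of $x$.
Apply Lemma~\ref{lem:restrict}(b) with a constant $D>2k/\alpha$.
A given $D$-set lies in $Y$ with probability $O(n^{-\alpha D})$.
So the expected number of members of $\mathcal{F}$ in $Y$ is
$O(n^{k+\eta D-\alpha D})=o(1)$.

Hence, for some $Y$, fixing the other variables as in $x$ gives all trees
depth less than $D$. The resulting function has $2m$ variables.
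Since $n^{1-\delta}=o(m)$ and $m=o(n)$, it is $\frac14$-interior and its jump
set is a translate of $A_j$. We apply Theorem~\ref{thm:lower} to it.
Each term in the definition of $\Phi(A_j)$ is a power $n^p$ with $p\le2k+1$,
multiplied by a quantity that depends only on the differences between jumps.
Replacing $n$ by $2m$ therefore loses a factor of at most
$n^{(2k+1)\alpha}\le n^\eps$.
\end{proof}

The bounds take a simple form when the clusters have bounded diameter.
This covers Boolean combinations of constantly many conditions
$|x|\ge\beta n+O(1)$ with fixed $\beta\in(0,1)$.

\begin{corollary}\label{cor:clusters}
Let $f$ be $\delta$-clustered, with clusters of diameter $O(1)$ and sizes
$r_1\ge r_2\ge\cdots$, where $r_2=0$ if there is only one cluster.
\begin{enumerate}
\item[(a)] For each constant $d\ge k$, the least number of trees of depth at
most $d$ in a bag that represents $f$ is
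$\Theta(n^{\min\{k,\,r_1+r_2+1\}})$.
\item[(b)] With trees of polynomial size, $O(n^{\min\{k,\,r_1+1\}})$ trees
suffice, and this is optimal up to a factor $O(\log^{2k+4}n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $t$ is the largest number of elements that $I$ has in one cluster, then
$\gamma(I)=\Theta(n^{-t})$. The term of $\Phi(A)$ belonging to $I$ thus has
exponent
\[
k-|I|+1+2t\ \ge\ (r_1-t)+(r_2-t)+1+2t\ =\ r_1+r_2+1.
\]
If $h\ge2$, equality holds when $I$ has $\min\{r_j,r_2\}$ elements in the
cluster of size $r_j$, for every $j$. If $h=1$, then $k<r_1+r_2+1$.
So $\Phi(A)=\Theta(n^{\min\{k,r_1+r_2+1\}})$, and (a) follows from
Theorems~\ref{thm:upper} and~\ref{thm:lower}.
We also have $\Phi(A_j)=\Theta(n^{|A_j|})$ and
$n/\gamma(A)=\Theta(n^{r_1+1})$. Hence (b) follows from
Theorems~\ref{thm:polyupper} and~\ref{thm:anysize}.
\end{proof}

This gives the first five rows of Table~\ref{tab:examples}.
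In the last row there is a single cluster, and a set $I$ of $i$ jumps has
exponent $6+i-\frac85(i-1)$. The minimum is $23/5$, attained at $i=5$.

\section{Concluding remarks}

In this paper, we determined how many small trees a majority vote needs for a
symmetric function with a constant number of interior jumps.
The answer is $\Theta(\Phi(A))$ for trees of bounded size. For trees of
polynomial size and clustered jumps, it is $\Psi(A)$ up to a factor
$n^{o(1)}$. In the setting of Corollary~\ref{cor:clusters}, with three or more
clusters, passing from bounded to polynomial size saves a factor of about
$n^{r_2}$. Passing on to size $2^{n^{o(1)}}$ saves no further power of $n$.

Several questions remain open. We do not know how the number of trees falls
from $n^3$ to $n^2$ for three distant jumps as the size grows from constant to
polynomial. Theorem~\ref{thm:anysize} uses the integrality of the score, and
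we do not know whether it holds for weighted bags. Finally, our formulas do
not cover jumps at distance $o(n)$ from $0$ or $n$, or a number of jumps that
grows with $n$.

\begin{thebibliography}{99}

\bibitem{ada17}
A.~Ada, O.~Fawzi, and R.~Kulkarni.
On the spectral properties of symmetric functions.
arXiv:1704.03176, 2017.

\bibitem{akutsu23}
T.~Akutsu, A.~A. Melkman, and A.~Takasu.
On the trade-off between the number of nodes and the number of trees in a
random forest. arXiv:2312.11540, 2023.

\bibitem{alon20}
N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran.
Boosting simple learners. arXiv:2001.11704, 2020.

\bibitem{aspnes94}
J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich.
The expressive power of voting polynomials.
{\em Combinatorica}, 14(2):135--148, 1994.

\bibitem{breiman01}
L.~Breiman. Random forests. {\em Mach. Learn.}, 45(1):5--32, 2001.

\bibitem{bruck92}
J.~Bruck and R.~Smolensky.
Polynomial threshold functions, $AC^0$ functions, and spectral norms.
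{\em SIAM J. Comput.}, 21(1):33--42, 1992.

\bibitem{buhrman02}
H.~Buhrman and R.~de~Wolf.
Complexity measures and decision tree complexity: a survey.
{\em Theor. Comput. Sci.}, 288(1):21--43, 2002.

\bibitem{chattopadhyay17}
A.~Chattopadhyay and N.~S. Mande.
Dual polynomials and communication complexity of XOR functions.
arXiv:1704.02537, 2017.

\bibitem{dafni21}
N.~Dafni, Y.~Filmus, N.~Lifshitz, N.~Lindzey, and M.~Vinyals.
Complexity measures on the symmetric group and beyond.
In {\em Proceedings of ITCS}, 2021.

\bibitem{erdos72}
P.~Erd\H{o}s and J.~Spencer.
Imbalances in $k$-colorations. {\em Networks}, 1:379--385, 1972.

\bibitem{filmus16}
Y.~Filmus, H.~Hatami, N.~Keller, and N.~Lifshitz.
On the sum of the $L_1$ influences of bounded functions.
{\em Israel J. Math.}, 214:167--192, 2016.

\bibitem{freund95}
Y.~Freund. Boosting a weak learning algorithm by majority.
{\em Inf. Comput.}, 121(2):256--285, 1995.

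\bibitem{goldmann92}
M.~Goldmann, J.~H{\aa}stad, and A.~A. Razborov.
Majority gates vs.\ general weighted threshold gates.
{\em Comput. Complex.}, 2:277--300, 1992.

\bibitem{komusiewicz23}
C.~Komusiewicz, P.~Kunz, F.~Sommer, and M.~Sorge.
On computing optimal tree ensembles.
In {\em Proceedings of ICML}, 2023.

\bibitem{kumano22}
S.~Kumano and T.~Akutsu.
Comparison of the representational power of random forests, binary decision
diagrams, and neural networks.
{\em Neural Comput.}, 34(4):1019--1044, 2022.

\bibitem{littlewood30}
J.~E. Littlewood.
On bounded bilinear forms in an infinite number of variables.
{\em Quart. J. Math.}, 1:164--174, 1930.

\bibitem{minsky69}
M.~Minsky and S.~Papert. {\em Perceptrons}. MIT Press, 1969.

\bibitem{nisan94}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
{\em Comput. Complex.}, 4:301--313, 1994.

\bibitem{odonnell14}
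R.~O'Donnell. {\em Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{vidal20}
T.~Vidal, T.~Pacheco, and M.~Schiffer.
Born-again tree ensembles. arXiv:2003.11132, 2020.

\end{thebibliography}

\end{document}
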